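# Integer Rounding of Multi-Index Linear Programs with k-Nested Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-index linear program of the transportation type has an integer optimum when its family M of constrained sums is 2-nested. We determine asymptotically the price of integrality when M is k-nested and k is least possible. For feasible problems with integer bounds and nonnegative costs, an integer array meeting all lower bounds can be found in randomized polynomial time. It exceeds the optimal cost by a factor of at most ln k + O(ln ln k), and the upper bounds by a factor of at most e ln k + O(ln ln k). For every M with k sufficiently large, both factors are optimal up to O(ln ln k): the first even if the upper bounds are discarded, and the second for any finite cost factor. Unless NP ⊆ BPP, the same limits apply to polynomial-time algorithms on problems that have a feasible integer solution.

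## 1. INTRODUCTION

Multi-index transportation problems describe the allocation of a resource subject to two-sided bounds on partial sums of an array. The structure of such a problem is the family M of index sets over which the sums are taken. This family is called k-nested if it splits into k chains under inclusion.

Afraimovich and Prilutskii [1] reduced 2-nested problems to minimum cost flows, so these problems have integer optima. Afraimovich proved that 2-nesting is necessary for a reduction of this kind, first for three indices under the hypothesis P ≠ NP [2], and then for any number of indices [3]. Nesting is defined in [2] for every k, but the results there concern only the boundary k = 2. This suggests a question: *does the least number of chains measure how far the problems are from being integral?*

We show that it does. When lower bounds must be met exactly, an integer solution may have to exceed the optimal cost and the upper bounds. For nonnegative costs, the necessary factors are ln k and e ln k, up to O(ln ln k). They do not otherwise depend on M, on the number of indices, or on the lengths of the chains.

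The closest earlier results concern set covering. With sets of size at most k, the greedy algorithm loses a factor of at most 1 + ln k against the linear relaxation [4, 5]. Trevisan [6], building on Feige [7], proved hardness within ln k − O(ln ln k). For sets sharing at most one element, logarithmic hardness with an unspecified constant was obtained in [8, 9]. Covers that contain each element few times were studied in [10], with bounds logarithmic in the number of elements. Rounding of sparse programs by the local lemma was developed in [11, 12].

These hardness results do not answer our question, because their reductions are free to design the set system. A prescribed family M removes that freedom. For line sums, for example, the sets must be cells of a k-dimensional grid and the elements must be its axis-parallel lines. Our main contribution is to prove sharp lower bounds under this restriction and to transfer them to every M. The matching algorithms combine known tools.

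## 2. MULTI-INDEX TRANSPORTATION PROBLEMS

Write $[s]=\{1,\dots,s\}$. A *cell* is an element of $J_1\times\dots\times J_s$, where each $J_l$ is a finite set with at least two elements. For $f\subseteq[s]$, an *$f$-section* is a maximal set of cells that agree in all indices outside $f$. For an array $x$, put $x(A)=\sum_{j\in A}x_j$.

Given a nonempty $M\subseteq 2^{[s]}$, the class $W(M)$ of [2] consists of the problems

$$a_A\le x(A)\le b_A\quad\text{for all } f\text{-sections } A,\ f\in M,\qquad x\ge0,\qquad (c,x)\to\min,$$

with integer data and $0\le a_A\le b_A$. Let $W_+(M)$ be the subclass of feasible problems with $c\ge0$. The optimal value of a problem $w$ is denoted by $\operatorname{opt}(w)$, and its optimal value over integer arrays by $\operatorname{opt}_Z(w)$.

**Definition 1.** The *nesting number* of $M$ is the least $k$ for which $M$ is $k$-nested.

By Dilworth's theorem, this is also the largest number of pairwise incomparable members of $M$.

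## 3. THE ROUNDING CONCEPT

A feasible problem need not have a feasible integer solution. We therefore allow the upper bounds to be stretched.

**Definition 2.** An integer array $z\ge0$ is a *$(\gamma,\rho)$-solution* of $w\in W_+(M)$ if

$$(c,z)\le\gamma\operatorname{opt}(w),\qquad a_A\le z(A)\le\rho\,b_A\quad\text{for all constrained sections } A.$$

The value $\rho=\infty$ means that the upper bounds are discarded.

Let $\gamma(M)$ be the infimum of those $\gamma$ for which every $w\in W_+(M)$ has a $(\gamma,\infty)$-solution. This is the integrality gap of the problems with lower bounds only. Let $\rho(M)$ be the infimum of those $\rho$ for which, with some finite $\gamma$, every $w\in W_+(M)$ has a $(\gamma,\rho)$-solution. For 2-nested $M$, the reduction of [1] yields $(1,1)$-solutions.

## 4. ROUNDING BOUNDS FOR MULTI-INDEX PROBLEMS

Throughout this section, $k$ is the nesting number of $M$, $k_0$ is a sufficiently large absolute constant, and

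$$\kappa^-=\ln k-12\ln\ln k,\qquad \kappa^+=\ln k+8\ln\ln k.$$

All proofs are given in the Appendix.

**Theorem 1.** *Let $w\in W_+(M)$.*

*(i) A $(1+\ln k,\infty)$-solution can be found in deterministic polynomial time.*

*(ii) If $k\ge k_0$, a $(\kappa^+,e\kappa^+)$-solution can be found in expected polynomial time.*

**Theorem 2.** *For every $M$ with $k\ge k_0$, the class $W_+(M)$ contains a problem with no $(\kappa^-,\infty)$-solution. It also contains a problem with no $(\gamma,e\kappa^-)$-solution for any finite $\gamma$.*

**Corollary.** *For every $M$ with $k\ge k_0$,*

$$\gamma(M)=\ln k+O(\ln\ln k),\qquad \rho(M)=e\ln k+O(\ln\ln k),$$

*with absolute implied constants.*

The next theorem shows that abandoning the linear relaxation does not help.

**Theorem 3.** *Fix $M$ with $k\ge k_0$. Consider the problems in $W_+(M)$ that have a feasible integer solution, and replace $\operatorname{opt}$ by $\operatorname{opt}_Z$ in Definition 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a $(\kappa^-,\infty)$-solution of each such problem with probability at least $2/3$. The same holds for $(\gamma,e\kappa^-)$-solutions with any finite $\gamma$.*

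## 5. RANDOM PROBLEMS ON A GRID

A *line of direction $i$* in $[n]^k$ consists of $n$ cells that differ only in coordinate $i$. There are $N=n^{k-1}$ lines of each direction. The one through the cell $j$ is denoted by $\ell_i(j)$.

**Lemma 1.** *Fix $M$ with nesting number $k\ge2$. There are $f_1,\dots,f_k\in M$ and, for every $n$, an injection $\iota$ of $[n]^k$ into an $s$-index array of polynomial size with the following property. The cells $\iota(j)$ and $\iota(j')$ lie in a common $f_i$-section if and only if $\ell_i(j)=\ell_i(j')$.*

It therefore suffices to construct hard problems on the grid.

**Definition 3.** A *label system* consists of a finite set $\mathcal T$ of *types* and distributions $\lambda_1,\dots,\lambda_k$ on its nonempty subsets. Under each $\lambda_i$, every type must belong to the random subset with the same probability $p$. The mean size of the subset is $Q=p|\mathcal T|\ge1$.

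Given a label system, an integer $n$, and $\varepsilon\in(0,1/4)$, put

$$V=pN,\qquad D=np^{k-1},\qquad T=\lfloor(1-\varepsilon)V\rfloor .$$

Give each line $\ell$ of direction $i$ an independent *label* $\Lambda_\ell\sim\lambda_i$. A *slot* is a pair $(\ell,\tau)$ with $\tau\in\Lambda_\ell$. A *candidate* is a pair $(j,\tau)$ for which all $k$ pairs $(\ell_i(j),\tau)$ are slots. Two distinct slots belong to at most one common candidate.

For each type, perform steps $h=0,\dots,T-1$. At each step, choose uniformly a candidate of that type whose slots are all free, and mark its slots as taken. The chosen candidates are called *points*, and their set is $X$. The construction *succeeds* if

—each type has at most $(1+\varepsilon)V$ slots in each direction;

—step $h$ always has at least $(1-\varepsilon)VD(1-h/V)^k$ choices.

**Lemma 2.** *Fix $k\ge2$ and $\varepsilon$. If $n$ is sufficiently large and $|\mathcal T|\le n^{1/(10k)}$, the construction succeeds with probability at least $0.9$.*

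A line is *full* if all its slots are taken. A *$(\nu,L)$-cover* is a set of at most $\nu N$ points of $X$ that meets every full line and has fewer than $L$ points on every line. The value $L=\infty$ is allowed.

For $g:\mathcal T\to[0,1]$, put $\|g\|=p\sum_\tau g(\tau)$. Draw $\Lambda\sim\lambda_i$ and activate each $\tau\in\Lambda$ independently with probability $g(\tau)$. Let $v_i(g)$ be the probability that the number of active types is zero or at least $L$.

The main lemma says that a cover of the grid can be imitated, with few violations, by such independent choices.

**Lemma 3.** *Fix $k\ge2$, $1\le\nu\le Q$, and $L$. Let $\varepsilon$ be sufficiently small, then let $n$ be sufficiently large, and suppose $|\mathcal T|\le n^{1/(10k)}$. Suppose that with probability at least $0.1$ the construction succeeds and $X$ has a $(\nu,L)$-cover. Then there are a random function $g:\mathcal T\to[0,1]$ and $\sigma$-algebras $\mathcal F_1,\dots,\mathcal F_k$ such that, with $g_i=\mathbb E[g\mid\mathcal F_i]$,*

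$$\mathbb E\|g\|\le\nu+1,\qquad \sum_{i=1}^k\mathbb E\,v_i(g_i)\le2\nu\ln(eQ)+1 .$$

Our label systems come from projection games. Such a game is a bipartite multigraph with edge set $\mathcal E$ and a surjection $\pi_\omega:[q]\to[q']$ for each edge $\omega$. Assign values in $[q]$ to the left vertices and values in $[q']$ to the right vertices. An edge is satisfied if $\pi_\omega$ maps its left value to its right value. The *value* of the game is the largest fraction of edges that can be satisfied.

We use the following consequence of the PCP theorem and parallel repetition of the clause–variable game [7, 13, 14]. There is an absolute constant $C_0\ge1$ such that, for each $k\ge2$ and suitable $q'\le q\le k^{C_0}$, it is NP-hard to distinguish games of value 1 from games of value at most $1/k$.

The next construction adapts the several provers of [7] and the random gadgets of [15]. Put $r=\lceil\ln^4k\rceil$ and $\mathcal T=\mathcal E^r\times[q]^r$. For a type $(\boldsymbol\omega,y)$ and $\alpha\in[r]$, define two lists.

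—The *$\alpha$-question* lists the left ends of the edges of $\boldsymbol\omega$, except that position $\alpha$ holds the right end of $\omega_\alpha$.

—The *$\alpha$-answer* is $y$ with $y_\alpha$ replaced by $\pi_{\omega_\alpha}(y_\alpha)$.

For $i\equiv\alpha\pmod r$, sample $\lambda_i$ as follows. Draw the $\alpha$-question $u$ of a uniform element of $\mathcal E^r$. For each possible answer $a$, independently draw a uniform $\boldsymbol\omega^a\in\mathcal E^r$ with $\alpha$-question $u$. The label is the union, over $a$, of the sets of types $(\boldsymbol\omega^a,y)$ with $\alpha$-answer $a$. This is a label system with $p=|\mathcal E|^{-r}$ and $Q=q^r$.

**Lemma 4.** *Let $k\ge k_0$, let the game have value at most $1/k$ and $q\le k^{C_0}$, and put $L_0=\lfloor e\kappa^-\rfloor+1$. Choose $\varepsilon$ and $n$ as in Lemma 3. Then each of the following events has probability less than $0.1$:*

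*—the construction succeeds and $X$ has a $(\kappa^-,\infty)$-cover;*

*—the construction succeeds and $X$ has an $(L_0,L_0)$-cover.*

## 6. EXAMPLES

**Example 1.** The planar family of all singletons of $[s]$ and the axial family of their complements both have $k=s$. For both, $\gamma(M)\sim\ln s$ and $\rho(M)\sim e\ln s$ as $s\to\infty$. The costs matter in the second assertion, since they can restrict the support of a solution.

**Example 2.** For $M=2^{[s]}$, Sperner's theorem gives $k=\binom{s}{\lfloor s/2\rfloor}$. Hence $\gamma(M)=s\ln2+O(\ln s)$ and $\rho(M)=es\ln2+O(\ln s)$.

**Example 3.** Let the rows and the columns of a table each be grouped in a hierarchy of depth $h$, and constrain all combinations of levels. Then $M$ is a product of two chains, with $|M|=(h+1)^2$ and $k=h+1$. Counting the constraints on each variable suggests a cost factor of $2\ln h$, whereas $\gamma(M)\sim\ln h$.

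## 7. CONCLUSION

For nonnegative costs, the nesting number alone determines both rounding factors up to $O(\ln\ln k)$. Unless NP ⊆ BPP, it determines the corresponding thresholds for polynomial-time algorithms to the same accuracy. The exact values for small $k\ge3$, the second-order terms, and a deterministic reduction for Theorem 3 are left open.

## APPENDIX

**Proof of Theorem 1.** Let $x$ be an optimal solution. We may subtract $\lfloor x\rfloor$, adjust the bounds, round the remainder, and add $\lfloor x\rfloor$ back. Thus assume $0\le x_j<1$ for all $j$.

Represent the cells by disjoint segments of lengths $x_j$, as in the rounding of [16]. The sections belonging to one chain of $M$ are pairwise nested or disjoint. Put $l_0=\lceil\ln k\rceil$. For each of the $k$ chains, define three kinds of *blocks*.

(a) Proceeding from smaller sections to larger ones, cut as many blocks of length 1 as possible from the unused part of each section. These blocks are disjoint, and a section $A$ contains $\lfloor x(A)\rfloor\ge a_A$ of them.

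(b) Arrange the segments in a row so that every section of the chain is contiguous. Cut the row into blocks of length 1, the last possibly shorter.

(c) For each $l=1,\dots,l_0$, take the maximal sections with $x(A)\le l$ as blocks of *level* $l$.

Blocks of kinds (a) and (b) have level 1. All the cuts divide the segments into polynomially many *pieces* of positive length. Each piece inherits the unit cost of its cell and lies in at most $t=k(l_0+2)$ blocks.

A multiset of pieces defines an integer array $z$ by counting the pieces in each cell. If it meets every block of kind (a), then $z$ satisfies all lower bounds. Each piece lies in at most $k$ such blocks, and the lengths of the pieces form a fractional cover of them with cost $(c,x)$. The greedy algorithm [5] finds a cover of cost at most $(1+\ln k)(c,x)$. This proves (i).

For (ii), suppose also that each block of level $l$ receives at most $\rho_0l$ pieces. A section with $1\le b_A\le l_0$ lies in a block of level $b_A$. A section with $b_A>l_0$ meets at most $b_A+1$ blocks of kind (b). A section with $b_A=0$ contains no piece. Hence

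$$z(A)\le(1+1/l_0)\rho_0b_A. \tag{A.1}$$

We select the pieces in three stages, reducing the denominators successively as in [11, 12].

First multiply the lengths by $G_1=k^3$ and round them by the argument of [17]. While fractional entries remain, they outnumber the blocks that contain more than $t$ of them. We can therefore move these entries, keeping the sums of those blocks fixed and not increasing the cost, until another entry becomes an integer. Each block sum changes by at most $t$ in total. Regard the resulting integers as numbers of *tokens*, each a copy of its piece.

The other two stages use the following case of the algorithmic local lemma [18, 19]. Suppose each token lies in at most $t$ blocks and each block contains at most $d\ge2$ tokens. Keep the tokens independently with probability $\pi$. Suppose each block has a bad event, determined by its tokens, of probability at most $1/(etd)$. Then an outcome without bad events can be found in expected polynomial time, and each token is kept in it with probability at most $\pi/(1-1/d)$.

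In the second stage, take $G_2=\lceil\ln^4k\rceil$, $\pi=G_2/G_1$, and $d=2l_0G_1$. A block of level $l$ is bad if its count differs from its mean by more than $lG_2/\ln k$. By Chernoff's bound this has probability at most $2\exp(-\ln^2k/6)$, which suffices for large $k$. Afterwards a block of level $l$ has at most $lG_2(1+2/\ln k)$ tokens, and a block of kind (a) has at least $G_2(1-2/\ln k)$.

In the third stage, take $\theta=\ln k+7\ln\ln k$, $\pi=\theta/G_2$, and $d=2l_0G_2$. Put $\rho_0=e\theta(1+2/\ln k)$. A block of level $l$ is bad if it keeps more than $\rho_0l$ tokens, or if it is of kind (a) and keeps none.

A binomial variable $Y$ with mean at most $\mu$ satisfies $\Pr(Y\ge e\mu)\le e^{-\mu}$. Each bad event therefore has probability $O(1/(k\ln^7k))$, while $td=O(k\ln^6k)$. The local lemma applies again.

By (A.1), the result satisfies $a_A\le z(A)\le e\kappa^+b_A$. Its expected cost is at most $(\theta+1)(c,x)$. By Markov's inequality, an expected $O(\ln k)$ repetitions give cost at most $\kappa^+(c,x)$. The theorem is proved.

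**Proof of Lemma 1.** Choose pairwise incomparable $f_1,\dots,f_k\in M$. For $l\in[s]$, put $I_l=\{i:l\in f_i\}$ and $J_l=[n]^{I_l}$, adding an unused value if necessary. Define $\iota(j)=(j|_{I_l})_{l\in[s]}$.

The cells $\iota(j)$ and $\iota(j')$ agree outside $f_i$ exactly when $j$ and $j'$ agree on

$$\bigcup_{l\notin f_i}I_l=\{i':f_{i'}\not\subseteq f_i\}=[k]\setminus\{i\}.$$

Since $k\ge2$, this also shows that $\iota$ is injective. The lemma is proved.

**Proof of Lemma 2.** We use the standard tracking of random greedy matchings; see, for example, [20]. Constants in this proof depend on $k$ and $\varepsilon$.

Put $\zeta=n^{-1/4}$ and note that $V,D\ge n^{0.9}$. The number of slots of a type in one direction is binomial with mean $V$. The number of candidates containing a given slot is binomial with mean $D$. With probability $1-o(1)$, all these numbers have relative error at most $\zeta$. Fix such labels and one type.

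For a slot $v$, let $d_h(v)$ count the candidates containing $v$ whose other slots are free after $h$ steps. Put

$$y_h=1-h/V,\qquad \Delta_h=\max_v|d_h(v)/D-y_h^{k-1}|,$$

and stop the process if $\Delta_h>\varepsilon^k/2$. Before stopping, the number of choices is $VD(y_h\pm\zeta)(y_h^{k-1}\pm\Delta_h)$. This meets the requirement for success, because $y_h\ge\varepsilon$.

A free slot is taken at the next step with probability $(1+O(\Delta_h+\zeta))/(Vy_h)$. Two given slots are taken together with probability $O(1/(VD))$. Thus the conditional mean of $d_{h+1}(v)-d_h(v)$ is

$$-\frac DV\left((k-1)y_h^{k-2}+O(\Delta_h+\zeta)\right).$$

Each increment has magnitude at most $k$, so the conditional variances sum to $O(D)$. By Freedman's inequality [21], the martingale part of $d_h(v)$ ever exceeds $\zeta D$ in magnitude with probability at most $\exp(-\Omega(n^{0.4}))$.

Take a union bound over all slots of all types. Outside an event of probability $o(1)$, up to and including the stopping time,

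$$\Delta_h\le2\zeta+O(1/V)\sum_{h'<h}(\Delta_{h'}+\zeta).$$

Gronwall's inequality gives $\Delta_h=O(\zeta)$, so the process is never stopped. The lemma is proved.

**Proof of Lemma 3.** Condition on the event in the hypothesis, and choose a cover $S$ as a function of $X$ and the collection $\Lambda$ of all labels. All probabilities and entropies below refer to this conditional law. Constants in $O(\cdot)$ depend only on $k$ and $Q$. Terms that vanish as $n\to\infty$ are absorbed in $O(\varepsilon)$.

Put $m=|X|=|\mathcal T|T$, so that $(1-2\varepsilon)QN\le m\le QN$. There are $O(N)$ slots, of which $O(\varepsilon N)$ are free.

Give a point colour 1 if it belongs to $S$ and colour 0 otherwise. A taken slot has the colour of its point. The *state* $\sigma_\ell$ of a line records, for every type, whether its slot is absent, free, or of colour 0 or 1. Let $\sigma$ be the collection of all states.

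*Step 1. A lower bound on entropy.* Before conditioning, and given the labels, the probability of succeeding with a particular set $X$ is at most

$$\left(T!\Big/\prod_{h<T}(1-\varepsilon)VD(1-h/V)^k\right)^{|\mathcal T|}.$$

Use Stirling's formula and $\prod_{h<T}(1-h/V)\ge e^{-V}$. Conditioning multiplies joint probabilities by at most 10, and the relative entropy of the new law of $\Lambda$ with respect to the old one is nonnegative. Consequently,

$$H(X\mid\Lambda)\ge m(\ln D-k+1)-O(\varepsilon N). \tag{A.2}$$

*Step 2. Making the lines through a cell almost independent.* We adapt the conditioning argument of [22]. Draw $t_1,t_2,\dots$ independently and uniformly from $[n]$. Let $Z_h$ record the states of all lines contained in a hyperplane $\{j:j_i=t_{h'}\}$ with $i\le k$ and $h'\le h$.

For a uniform cell $j$, the lines $\ell_{i'}(j)$ with $i'\ne i$ lie in the hyperplane determined by $j_i$. Like $t_{h+1}$, the coordinate $j_i$ is uniform and independent of $\ell_i(j)$. On average over $j$ and $t_1,t_2,\dots$, therefore,

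$$I\big(\sigma_{\ell_i(j)};(\sigma_{\ell_{i'}(j)})_{i'\ne i}\mid Z_h\big)\le H(\sigma_{\ell_i(j)}\mid Z_h)-H(\sigma_{\ell_i(j)}\mid Z_{h+1}).$$

The right side telescopes, and a state has entropy at most $|\mathcal T|\ln4$. We can thus fix $h\le\sqrt n$ and the numbers $t_{h'}$ so that, for $Z=Z_h$, the sum of the left sides over $i$ averages $O(\beta^2)$ over $j$. Here $\beta=|\mathcal T|^{1/2}n^{-1/4}=o(p^k)$. Counting the recorded lines gives $H(Z)=O(\beta^2N)$.

The labels were originally independent. Hence the mean relative entropies of their laws given $Z$, with respect to their original laws, sum to at most $\ln10+H(Z)$. Pinsker's inequality now yields two facts. Both hold in total variation, on average over $Z$ and a uniform cell or line.

(P1) Given $Z$, the joint law of the $k$ states through a cell is within $O(\beta)$ of the product of its marginals.

(P2) Given $Z$, the label of a line of direction $i$ has law within $O(\beta)$ of $\lambda_i$.

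*Step 3. An upper bound on entropy.* Let $\mathbf A$ be the law of $(Z,j,\tau,\chi)$, where $(j,\tau)$ is a uniform point of $X$ and $\chi$ is its colour. Let $\mathbf U$ be the law of $(Z,j,\tau)$ when $j$ and $\tau$ are uniform and independent of each other and of $Z$. Put

$$\phi_i(\chi)=\mathbf A(\chi\mid Z,\ell_i(j),\tau),$$

choosing conditional distributions arbitrarily on null events.

Let $\psi(Z,j,\tau,\chi)$ lie between positive constants that depend only on $k$ and $\varepsilon$. Suppose $\Psi\ge1$ and $\mathbb E_{\mathbf U}\sum_\chi\psi\prod_i\phi_i(\chi)\le\Psi$. We claim that

$$\mathbb E_{\mathbf A}\ln\psi\le\ln\Psi+H(\sigma\mid\Lambda,Z)/m+O(\varepsilon). \tag{A.3}$$

We use the random-order entropy method of [23, 24]. Call a candidate *monochromatic* if its slots are all taken and have one colour. Give it the weight $\psi$ corresponding to that colour. Let $R$ be the expected total weight of the monochromatic candidates, divided by $m$.

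Given $Z$, the pair $(\ell_i(j),\tau)$ is a slot of colour $\chi$ with probability at most $\phi_i(\chi)\Pr(\tau\in\Lambda_{\ell_i(j)}\mid Z)$. By (P1) and (P2),

$$R\le\frac{n^k|\mathcal T|}{m}\,p^k(\Psi+o(1))\le(1+O(\varepsilon))D\Psi.$$

Given $\sigma$, assign independent uniform times in $[0,1]$ to the $m$ taken slots of direction 1. Reveal their points in order of decreasing time. When a slot $v$ is reached, its point is a monochromatic candidate at $v$ that shares no slot with a revealed point. Let $\Sigma_v$ be the total weight of such candidates. The chain rule and Gibbs' inequality give

$$H(X\mid\sigma,Z)\le\mathbb E\sum_v\ln\Sigma_v-m\,\mathbb E_{\mathbf A}\ln\psi.$$

Consider a monochromatic candidate at $v$ that is not in $X$. Its other $k-1$ slots belong to $k-1$ distinct points, none of them the point at $v$. If $v$ has time $\xi$, this candidate contributes to $\Sigma_v$ with probability $\xi^{k-1}$. By Jensen's inequality and $D\to\infty$,

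$$\frac1m\mathbb E\sum_v\ln\Sigma_v\le\int_0^1\ln(\max\psi+R\xi^{k-1})\,d\xi\le\ln(D\Psi)-k+1+O(\varepsilon).$$

Combining this with (A.2) and

$$H(X\mid\Lambda)\le H(Z)+H(\sigma\mid\Lambda,Z)+H(X\mid\sigma,Z)$$

proves (A.3). The argument remains valid, with the same $Z$, if all colours are replaced by 0.

*Step 4. The points are almost uniform.* When all colours are 0, the states only specify the labels and the free slots. Thus $H(\sigma\mid\Lambda,Z)=O(N\varepsilon\ln(1/\varepsilon))$ in that case.

For any set $B$ of triples $(Z,j,\tau)$, apply (A.3) with $\psi=\exp(\varepsilon^{1/3}\mathbf 1_B)$ and $\Psi=\mathbb E_{\mathbf U}\psi$. This gives

$$\mathbf A(B)\le\mathbf U(B)+O(\varepsilon^{1/3}). \tag{A.4}$$

*Step 5. The colours on a line are almost independent.* Restore the colours. Given $Z$ and $\Lambda_\ell$, define a reference law $R_\ell$ for the state of a line $\ell$ of direction $i$. Under this law the slots are independent. Each is free with probability $\varepsilon$ and has colour $\chi$ with probability $(1-\varepsilon)\phi_i(\chi)$.

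Let $K_\ell$ be the mean relative entropy of the true conditional law with respect to $R_\ell$. Put $H_i=H_{\mathbf A}(\chi\mid Z,\ell_i(j),\tau)$. Subadditivity gives

$$H(\sigma\mid\Lambda,Z)\le\sum_\ell\left(\mathbb E\ln\frac1{R_\ell(\sigma_\ell)}-K_\ell\right)\le m\sum_iH_i-\sum_\ell K_\ell+O(N\varepsilon\ln(1/\varepsilon)).$$

Now apply (A.3) with

$$\psi=\frac{\mathbf A(\chi)+\varepsilon}{\prod_i(\phi_i(\chi)+\varepsilon)},\qquad\Psi=1+2\varepsilon.$$

Its left side is at least $\sum_iH_i-H_{\mathbf A}(\chi)-2k\varepsilon$, so the terms $H_i$ cancel. Since $|S|\le\nu N$ and $m\le QN$, we have $mH_{\mathbf A}(\chi)\le\nu N\ln(eQ)$. Therefore

$$\sum_\ell K_\ell\le\nu N\ln(eQ)+O(N\varepsilon\ln(1/\varepsilon)). \tag{A.5}$$

For any laws $P,P'$ and event $B$, the Hellinger bound on relative entropy gives

$$\mathrm{KL}(P\|P')\ge\left(\sqrt{P'(B)}-\sqrt{P(B)}\right)^2\ge P'(B)/2-P(B).$$

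Take $B$ to be the event that a line has no slots of colour 1 or at least $L$ of them. In the true law this occurs only on the $O(\varepsilon N)$ lines that are not full. In the reference law, replacing the label distribution by $\lambda_i$ costs $O(\beta)$ by (P2), and removing the factor $1-\varepsilon$ costs at most $\varepsilon Q$. Viewing $\phi_i(1)$ as a function of $\tau$, we obtain from (A.5)

$$\sum_i\mathbb E\,v_i(\phi_i(1))\le2\nu\ln(eQ)+O(\varepsilon\ln(1/\varepsilon)), \tag{A.6}$$

where the expectation is over $Z$ and a uniform cell $j$.

*Step 6. The function $g$.* On this last probability space, put $g(\tau)=\mathbf A(\chi=1\mid Z,j,\tau)$. Let $\mathcal F_i$ be generated by $Z$ and $\ell_i(j)$.

Extend $\mathbf U$ by drawing $\chi=1$ with probability $g(\tau)$. By (A.4), the extended law is within $O(\varepsilon^{1/3})$ of $\mathbf A$. In particular,

$$\mathbb E\|g\|=Q\,\mathbf U(\chi=1)\le\nu+O(\varepsilon^{1/3}).$$

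Let $\delta_i$ be the sign of $g_i(\tau)-\phi_i(1)$. The bounded variable $\delta_i(\chi-\phi_i(1))$ has mean zero under $\mathbf A$. Under $\mathbf U$ its mean is $\mathbb E_{\mathbf U}|g_i(\tau)-\phi_i(1)|$, which is consequently $O(\varepsilon^{1/3})$.

Finally, coupling the activations shows that $|v_i(g')-v_i(g'')|\le p\sum_\tau|g'(\tau)-g''(\tau)|$ for any $g',g''$. We may therefore replace $\phi_i(1)$ by $g_i$ in (A.6) at a cost of $O(\varepsilon^{1/3})$. Taking $\varepsilon$ small proves the lemma.

**Proof of Lemma 4.** Suppose one of the events has probability at least $0.1$, and apply Lemma 3. In both cases $\nu\le3\ln k\le Q$ and $\ln(eQ)=O(\ln^5k)$. Constants in this proof are absolute.

At least $\lfloor k/r\rfloor$ directions are congruent to each $\alpha\in[r]$. Among them choose $i(\alpha)$ with

$$\mathbb E\,v_{i(\alpha)}(g_{i(\alpha)})=O(k^{-1}\ln^{10}k). \tag{A.7}$$

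Fix an outcome of the random functions and perform the activation experiment for $g_{i(\alpha)}$. Given the question $u$, let $Y_a$ count the active types with answer $a$. These variables are independent. Write $F_\alpha(u,a)$ for their means.

For each $u$, choose an answer maximizing $F_\alpha(u,a)$, breaking ties in a fixed way. Let $\mathcal T_\alpha$ consist of the types whose $\alpha$-answer is the one chosen for their $\alpha$-question. Then

$$\mathbb E_u\sum_aF_\alpha(u,a)=\|g_{i(\alpha)}\|,\qquad \mathbb E_u\max_aF_\alpha(u,a)=p\sum_{\tau\in\mathcal T_\alpha}g_{i(\alpha)}(\tau).$$

For $\alpha\ne\alpha'$, we claim that $p|\mathcal T_\alpha\cap\mathcal T_{\alpha'}|\le1/k$. Given $\boldsymbol\omega$, the two answers determine $y$, so at most one type over $\boldsymbol\omega$ lies in the intersection. Fix all edges other than $\omega_\alpha$. Position $\alpha$ of the chosen $\alpha'$-answer then assigns values to the left vertices. The same position of the chosen $\alpha$-answer assigns values to the right vertices. A common type exists only if these assignments satisfy $\omega_\alpha$, and this proves the claim.

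The set $\mathcal T_\alpha$ is $\mathcal F_{i(\alpha)}$-measurable, so in expectation $g_{i(\alpha)}$ can be replaced by $g$ in the sum over $\mathcal T_\alpha$. Using $h\le1+\binom h2$ for a type lying in $h$ of these sets, we get

$$\sum_\alpha\mathbb E\max_aF_\alpha(u,a)\le\nu+1+\binom r2\frac1k\le4\ln k.$$

Fix $\alpha$ whose summand is at most $4/\ln^3k$, and put $\eta=1/(20\ln k)$. By Markov's inequality, all the means $F_\alpha(u,a)$ are at most $\eta$, except with probability $80/\ln^2k$.

Outside this exceptional event, put $p_a=\Pr(Y_a\ge1)\le\eta$ and $\mu=\sum_ap_a$. The probability that no type is active is

$$\prod_a(1-p_a)\ge e^{-\mu/(1-\eta)}. \tag{A.8}$$

*The case of a $(\kappa^-,\infty)$-cover.* Here $\nu=\kappa^-$, and $\sum_aF_\alpha(u,a)$ has mean at most $\nu+1$. This sum is at most $\nu+2$ with probability at least $1/(\nu+2)\ge1/\ln k$. Thus (A.8) applies with $\mu\le\nu+2$ with probability at least $1/(2\ln k)$. The left side of (A.7) is then at least

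$$\frac{e^{-\kappa^--3}}{2\ln k}=\Omega(k^{-1}\ln^{11}k),$$

a contradiction.

*The case of an $(L_0,L_0)$-cover.* Write $L=L_0$. If $\mu\le L/e$, then (A.8) is at least $e^{-L/e-1}$.

If $\mu>L/e$, decrease the $p_a$ until $\mu=L/e$. This can only decrease the probability that at least $L$ of the $Y_a$ are positive. The sum of $p_{a_1}\cdots p_{a_L}$ over ordered tuples of distinct answers is at least $(\mu-L\eta)^L$. Hence that probability is at least

$$\prod_a(1-p_a)\,\frac{(\mu-L\eta)^L}{L!}\ge\frac{e^{-L/e-1}(1-e\eta)^L}{e\sqrt L}\ge\frac{e^{-L/e}}{2e^2\sqrt L}.$$

Here we used $L!\le e\sqrt L(L/e)^L$ and $eL\eta\le1/2$.

In either situation the violation probability is $\Omega(e^{-L/e}/\sqrt L)$. The exceptional event has probability below $1/2$, so the left side of (A.7) is $\Omega(k^{-1}\ln^{11.5}k)$. This is again a contradiction. The lemma is proved.

**Proof of Theorem 2.** Given a successful outcome of the construction, transfer the grid by Lemma 1. Give every $f_i$-section the upper bound 1. Give it the lower bound 1 if it contains the image of a full line of direction $i$, and 0 otherwise. For the remaining members of $M$, use the bounds $0$ and $n^k$.

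Call a cell *allowed* if it is the image of a cell containing a point of $X$. Define two problems with these constraints:

—in $w'$, allowed cells cost 1 and all other cells cost $k$;

—in $w''$, allowed cells cost 0 and all other cells cost 1.

Each cell lies in at most $k$ sections with a positive lower bound, and each such section contains an allowed cell. Any other cell used in an integer solution can therefore be replaced by at most $k$ allowed cells, keeping the lower bounds satisfied. This gives the first of the following facts.

(F1) An integer array $z\ge0$ that meets the lower bounds and has cost at most $\kappa^-N$ in $w'$ yields a $(\kappa^-,\infty)$-cover.

(F2) An integer array $z\ge0$ that has cost zero in $w''$ and satisfies $a_A\le z(A)\le e\kappa^-b_A$ yields an $(L_0,L_0)$-cover.

For (F2), take one point from each cell in the support of $z$. Every line then has fewer than $L_0$ chosen points, so there are fewer than $L_0N$ in total.

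Now take the game with two vertices, $k$ parallel edges, $q=q'=k$, and the $k$ cyclic shifts as projections. Its value is $1/k$, and every label has exactly $Q$ elements. By Lemmas 2 and 4, some successful outcome has neither kind of cover.

Give each point of $X$ the weight $1/Q$. Every line has total weight at most 1, with equality on full lines. Hence both problems are feasible, $\operatorname{opt}(w')\le N$, and $\operatorname{opt}(w'')=0$. Facts (F1) and (F2) prove the theorem. The Corollary follows from Theorems 1 and 2.

**Proof of Theorem 3.** Start with a game that has value 1 or value at most $1/k$. For fixed $M$, the numbers $k,r,q,Q$, and $\varepsilon$ are constants. We can choose $n$ polynomial in the size of the game, so $w'$ and $w''$ are constructed in randomized polynomial time.

Suppose the game has value 1, and fix a satisfying assignment. For each $\boldsymbol\omega\in\mathcal E^r$, select the type $(\boldsymbol\omega,y)$ in which $y$ lists the values of the left ends. The $\alpha$-answer of a selected type is determined by its $\alpha$-question. Thus every label contains exactly one selected type, namely the one over $\boldsymbol\omega^a$ for that answer $a$.

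The points of the selected types consequently meet every line at most once and every full line exactly once. They form a feasible integer solution, with $\operatorname{opt}_Z(w')\le N$ and $\operatorname{opt}_Z(w'')=0$.

Run a hypothetical algorithm on the corresponding problem, stopping it at its polynomial time bound. Accept if the construction succeeded and the output satisfies the hypothesis of (F1), or of (F2), respectively. A game of value 1 is accepted with probability at least $0.9\cdot2/3=0.6$. By Lemma 4, a game of value at most $1/k$ is accepted with probability less than $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. The theorem is proved.
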